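# A short proof of unit stepsize acceptance for the Newton method near critical solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a singular solution of a nonlinear equation whose second derivative is Lipschitz-continuous with respect to this solution, and suppose that 2-regularity holds in some nonzero null direction of the Jacobian. Fischer, Izmailov, and Solodov proved that, from a starlike and asymptotically dense set of starting points, the Newton method with backtracking on the residual norm and Armijo parameter below 3/4 eventually takes unit steps and converges with asymptotic ratio 1/2. We give a short self-contained proof of this theorem. Under a suitable rescaling, a damped Newton step replaces the residual by a convex combination of itself and a nearly constant vector. One induction then gives both convergence and acceptance of the unit stepsize, with no appeal to the convergence theory of the undamped method. The set of starting points obtained is open and independent of the linesearch parameters.

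**Keywords** Nonlinear equation · Newton method · singular solution · critical solution · 2-regularity · linesearch · unit stepsize

**Mathematics Subject Classification** 65H10

## 1 Introduction

Let $\bar u$ be a solution of the equation

$$\Phi(u)=0, \tag{1}$$

with $\Phi:\mathbb R^p\to\mathbb R^p$. The Newton direction at a point $u$ is a solution $v$ of

$$\Phi(u)+\Phi'(u)v=0. \tag{2}$$

Our subject is the Newton method with linesearch when $\Phi'(\bar u)$ is singular. The solution $\bar u$ need not be isolated. Throughout, $\Phi$ is twice differentiable near $\bar u$, and

$$\Phi''(u)-\Phi''(\bar u)=O(\|u-\bar u\|)\quad\text{as }u\to\bar u. \tag{3}$$

We use the terminology of [2]. Norms are Euclidean, and $\mathscr S$ is the unit sphere. A set $U$ is *starlike* with respect to $\bar u$ if $\bar u+s(u-\bar u)\in U$ whenever $u\in U$ and $s\in(0,1]$. A direction $v\in\mathscr S$ is *excluded* for $U$ if the ray $\{\bar u+tv\mid t>0\}$ misses $U$. A starlike set is *asymptotically dense* if its nonexcluded directions form an open dense subset of $\mathscr S$.

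Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$. The mapping $\Phi$ is *2-regular* at $\bar u$ in a direction $w$ if the matrix

$$M(w)=\Phi'(\bar u)+\Pi\Phi''(\bar u)[w]$$

is nonsingular. The key assumption is that this holds for some nonzero $w\in\ker\Phi'(\bar u)$. Such a solution is critical in the sense of [6].

Under this assumption, Griewank [3, 4] showed that the undamped Newton method converges to $\bar u$ from a starlike asymptotically dense set, with asymptotic ratio $1/2$ and along a single null direction. Oberlin and Wright [10] weakened the smoothness requirements, and Izmailov, Kurennoy, and Solodov [5] treated perturbed Newton methods. Acceleration by extrapolation [4, 8] relies on this convergence pattern, so it matters whether a linesearch preserves it.

Fischer, Izmailov, and Solodov [2, Theorem 1] proved that it does when the Armijo parameter is below $3/4$, even though the unit step can be rejected arbitrarily close to $\bar u$. Their argument takes eight lemmas and three propositions. It locates a region between two paraboloids where rejection may occur, and shows that the iterates leave this region and do not return. To keep the damped iterates in a cone, it adapts a proof from [5]. The convergence pattern is then taken from the theory of the undamped method. Later work of Fischer, Izmailov, and Jelitte [1] studies convergence and acceptance of the full step when $\Phi'$ is only strongly semismooth. We do not treat that setting, and our comparison of proofs is with [2].

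We prove the theorem of [2], under the same assumptions, by a different argument. Write the iterates as $u^k=\bar u+t_kw^k$, where the scale is updated by $t_{k+1}=(1-\alpha_k/2)t_k$ and $\alpha_k$ is the stepsize. The identity

$$(1-\alpha/2)^2=(1-\alpha)+\alpha^2/4$$

makes the recursion for $\Phi(u^k)/t_k^2$ an averaging, whatever the stepsizes are. Hence this quotient stays bounded, the increments of $w^k$ have a telescoping bound, and both sequences converge. The unit stepsize is then accepted for the same reason as for the scalar equation $u^2=0$.

The rescaling and the averaging argument are the contribution of this paper. The other ingredients are known, and we prove them in full. The expansion of the Newton direction, and the use of the first step to approach the null space, are due to Griewank [3]; see also [5, Lemma 1]. The row scaling in our proof of that expansion is a standard device of 2-regularity theory [7]. The lower bound on the stepsizes corresponds to [2, Lemma 4]. A normalized residual also appears in Mannel's analysis of Broyden's method [9, Theorem 3.5], where its limit is deduced from an already established convergence pattern.

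Section 2 derives the expansion of the Newton direction. Section 3 states the algorithm and analyzes one damped step. Section 4 proves the theorem.

## 2 Preliminaries

In all proofs we translate the solution to $\bar u=0$. Set

$$A=\Phi'(\bar u),\qquad B=\Phi''(\bar u),\qquad Q(w)=\tfrac12B[w,w].$$

By (3), the remainder $\Phi(u)-Au-Q(u)$ has second derivative $O(\|u\|)$. The mean value inequality therefore gives, for small $u$ and $h$,

$$\Phi(u)=Au+Q(u)+O(\|u\|^3),\qquad \Phi'(u)=A+B[u]+O(\|u\|^2), \tag{4}$$

$$\Phi(u+h)=\Phi(u)+\Phi'(u)h+Q(h)+O\big((\|u\|+\|h\|)\|h\|^2\big). \tag{5}$$

On the open set where $M(w)$ is nonsingular, define the continuous mapping

$$\pi(w)=w-M(w)^{-1}Aw. \tag{6}$$

Since $\Pi A=0$, we have $(I-\Pi)M(w)=A$. Applying $I-\Pi$ to the equality $M(w)\pi(w)=\Pi B[w,w]$ shows that $\pi(w)\in\ker A$. Also, $\pi(w)=w$ for $w\in\ker A$.

This is the mapping $\pi$ of [2]. Indeed, write $w=w_1+w_2$ with $w_1\perp\ker A$ and $w_2\in\ker A$. Then $z=\pi(w)-w_2$ is the unique element of $\ker A$ satisfying $\Pi B[w,z]=\Pi B[w,w_1]$, which is the definition in [2, (6)].

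**Lemma 1** *Let $\bar u$ solve (1), let (3) hold, and let $\Phi$ be 2-regular at $\bar u$ in a direction $\bar w$. Then, for all small $t>0$ and all $w$ near $\bar w$, equation (2) at $u=\bar u+tw$ has a unique solution $v$, and, uniformly in $w$,*

$$v=-\frac t2\big(w+M(w)^{-1}Aw\big)+O(t^2). \tag{7}$$

*Proof* Let $S=I-\Pi+t^{-1}\Pi$, so that $SA=A$ and $\|S\|=O(t^{-1})$. By (4),

$$S\Phi'(u)=M(w)+O(t).$$

This matrix is invertible, with inverse $M(w)^{-1}+O(t)$. Thus (2) has a unique solution $v$. By (2) and (4),

$$\Phi'(u)(u+2v)=\Phi'(u)u-2\Phi(u)=-tAw+O(t^3).$$

Multiplying by $S$ and inverting gives $u+2v=-tM(w)^{-1}Aw+O(t^2)$, which is (7). □

## 3 Linesearch near singular solutions

The method under study is the following one, from [2].

**Algorithm 1** Fix $\sigma,\theta\in(0,1)$ and $u^0\in\mathbb R^p$. For $k=0,1,\dots$:

1. Terminate if $\Phi(u^k)=0$.
2. Find a solution $v^k$ of (2) at $u=u^k$.
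3. Let $\alpha_k$ be the first of the numbers $\alpha=1,\theta,\theta^2,\dots$ for which
$$\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\|. \tag{8}$$
4. Put $u^{k+1}=u^k+\alpha_kv^k$.

For $\Phi(u)=u^2$, the Newton direction is $-u/2$. A step of size $\alpha$ multiplies the point by $1-\alpha/2$ and the residual by $(1-\alpha/2)^2$. In particular, the unit step passes (8) exactly when $\sigma\le3/4$, as noted in [2, Example 1]. The next lemma measures a general damped step against these two factors.

**Lemma 2** *Under the assumptions of Lemma 1, let $\bar w\in\ker A\setminus\{0\}$ and $R>\|Q(\bar w)\|$. Then there exist $\delta>0$, $C>0$, and $\gamma\in(0,R)$ with the following property. Suppose that $u=\bar u+tw$ and $r=\Phi(u)/t^2$ satisfy*

$$0<t\le\delta,\qquad\|w-\bar w\|\le\delta,\qquad\|r\|\le R. \tag{9}$$

*Then (2) has a unique solution $v$, and*

$$\|Aw\|\le Ct,\qquad\|r\|\ge\gamma. \tag{10}$$

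*Moreover, for every $\alpha\in(0,1]$, setting $t_+=(1-\alpha/2)t$, we can write*

$$u+\alpha v=\bar u+t_+w^+,\qquad\|w^+-w\|\le C(t-t_+), \tag{11}$$

$$\frac{\Phi(u+\alpha v)}{t^2}=(1-\alpha)r+\frac{\alpha^2}4q,\qquad\|q-Q(w)\|\le Ct,\qquad\|q\|\le R. \tag{12}$$

*Proof* Start with $\delta$ small enough for Lemma 1 to apply. The constants in the estimates below do not depend on $t$, $w$, or $\alpha$, and they remain valid when $\delta$ is decreased. By (4),

$$r=t^{-1}Aw+Q(w)+O(t).$$

Since $\|r\|\le R$, this gives $Aw=O(t)$. It also gives $\Pi r=\Pi Q(w)+O(t)$. Now $2\Pi Q(\bar w)=M(\bar w)\bar w\ne0$, so for small $\delta$ we get $\|r\|\ge\|\Pi r\|\ge\gamma$ with $\gamma=\frac12\|\Pi Q(\bar w)\|$. This proves (10).

As $Aw=O(t)$, estimate (7) becomes $v=-\frac t2w+O(t^2)$. Therefore

$$u+\alpha v=t_+w+O(\alpha t^2).$$

Dividing by $t_+\ge t/2$ and using $\alpha t=2(t-t_+)$, we obtain (11).

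Finally, (5) with $h=\alpha v$, together with (2), yields

$$\Phi(u+\alpha v)=(1-\alpha)\Phi(u)+\alpha^2Q(v)+O(\alpha^2t^3)=(1-\alpha)t^2r+\frac{\alpha^2t^2}4\big(Q(w)+O(t)\big).$$

This is (12) with $q=Q(w)+O(t)$. The bound $\|q\|\le R$ holds for small $\delta$ because $\|Q(\bar w)\|<R$. □

Dividing the equality in (12) by $(1-\alpha/2)^2=(1-\alpha)+\alpha^2/4$ gives the relation on which the proof rests:

$$\frac{\Phi(u+\alpha v)}{t_+^2}=(1-\lambda)r+\lambda q,\qquad\lambda=\frac{\alpha^2}{(2-\alpha)^2}\in\Big[\frac{\alpha^2}4,\,1\Big]. \tag{13}$$

## 4 Asymptotic acceptance of the unit stepsize

We first consider starting points that lie close to a null direction and have a residual of second order.

**Proposition 1** *Under the assumptions of Lemma 2, there exists $\varepsilon>0$ such that, if*

$$u^0=\bar u+t_0w^0,\qquad0<t_0\le\varepsilon,\qquad\|w^0-\bar w\|\le\varepsilon,\qquad\|\Phi(u^0)\|\le Rt_0^2, \tag{14}$$

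*then the following assertions hold for all $\sigma\in(0,3/4)$ and $\theta\in(0,1)$:*

*(a) Algorithm 1 uniquely defines an infinite sequence $\{u^k\}$, and $\alpha_k=1$ for all large $k$.*

*(b) The sequence $\{u^k\}$ converges to $\bar u$, and $\|u^{k+1}-\bar u\|/\|u^k-\bar u\|\to1/2$.*

*(c) The sequence $\{(u^k-\bar u)/\|u^k-\bar u\|\}$ converges to an element of $\ker\Phi'(\bar u)$.*

*Proof* Take $\delta$, $C$, $\gamma$ from Lemma 2, and set $\varepsilon=\delta/(1+C)$. Along the iterations, define

$$t_{k+1}=(1-\alpha_k/2)t_k,\qquad w^k=u^k/t_k,\qquad r^k=\Phi(u^k)/t_k^2.$$

We show by induction that these quantities are well-defined and satisfy (9). For $k=0$, this follows from (14). Suppose that it holds up to index $k$. By Lemma 2, $\Phi(u^k)\ne0$ and $v^k$ is uniquely defined. For $0<\alpha\le\gamma/R$, relations (10) and (12) give

$$\frac{\|\Phi(u^k+\alpha v^k)\|}{t_k^2}\le(1-\alpha)\|r^k\|+\frac{\alpha\gamma}4\le\Big(1-\frac{3\alpha}4\Big)\|r^k\|,$$

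so (8) holds. Backtracking thus stops with $\alpha_k\ge\hat\alpha$, where $\hat\alpha=\theta\gamma/R$. By (11)–(13),

$$\|w^{k+1}-w^k\|\le C(t_k-t_{k+1}),\qquad r^{k+1}=(1-\lambda_k)r^k+\lambda_kq^k, \tag{15}$$

where $\hat\alpha^2/4\le\lambda_k\le1$, $\|q^k\|\le R$, and $\|q^k-Q(w^k)\|\le Ct_k$. The first relation in (15) telescopes to $\|w^{k+1}-\bar w\|\le\varepsilon+Ct_0\le\delta$. The second gives $\|r^{k+1}\|\le R$ by convexity. Since $0<t_{k+1}<t_k$, the induction is complete.

We now pass to the limit. As $\alpha_k\ge\hat\alpha$, we have $t_k\to0$. By (15), the increments of $w^k$ are summable, so $w^k$ converges to some $w^*$. Hence $q^k\to b$, where $b=Q(w^*)$. Again by (15),

$$\|r^{k+1}-b\|\le(1-\hat\alpha^2/4)\|r^k-b\|+\|q^k-b\|.$$

The sequence $\{r^k\}$ is bounded, so taking upper limits shows that $r^k\to b$. By (10), $Aw^*=0$ and $b\ne0$. In particular, $w^*\ne0$.

Applying (12) with $\alpha=1$, we conclude that

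$$\frac{\|\Phi(u^k+v^k)\|}{\|\Phi(u^k)\|}=\frac{\|Q(w^k)+O(t_k)\|}{4\|r^k\|}\to\frac14<1-\sigma.$$

This proves (a). Consequently, $t_{k+1}=t_k/2$ for all large $k$. Assertions (b) and (c) now follow from $u^k=t_kw^k$ and $w^k\to w^*\in\ker A\setminus\{0\}$. □

It remains to show that either the starting point or the next iterate satisfies (14). This gives [2, Theorem 1], with the additions that $U$ is open and does not depend on $\sigma$ or $\theta$.

**Theorem 1** *Let $\bar u$ solve (1), and let $\Phi$ be twice differentiable near $\bar u$ and satisfy (3). Suppose that $\Phi$ is 2-regular at $\bar u$ in some direction from $\ker\Phi'(\bar u)\setminus\{0\}$. Let $G$ be the set of those $w\in\mathbb R^p$ for which $\Phi$ is 2-regular at $\bar u$ in both directions $w$ and $\pi(w)$.*

*Then there is an open set $U$, starlike with respect to $\bar u$, for which no direction in $G\cap\mathscr S$ is excluded, and which has the following property. For all $u^0\in U$, $\sigma\in(0,3/4)$, and $\theta\in(0,1)$, Algorithm 1 uniquely defines an infinite sequence $\{u^k\}$, and $\alpha_k=1$ for all large $k$. This sequence converges to $\bar u$,*

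$$\lim_{k\to\infty}\frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}=\frac12,$$

*and $\{(u^k-\bar u)/\|u^k-\bar u\|\}$ converges to an element of $\ker\Phi'(\bar u)$.*

*Proof* Fix $\bar v\in G\cap\mathscr S$, and put $\bar w=\pi(\bar v)\in\ker A$. Since $M(\bar w)$ is nonsingular and $M(0)=A$ is singular, $\bar w\ne0$.

Consider $u^0=tw$, with $t>0$ small and $w$ near $\bar v$. By Lemma 1 applied at $\bar v$, the direction $v^0$ is uniquely defined, and $v^0=O(t)$. By (2) and (5), we can then fix $R>\|Q(\bar w)\|$, independent of $t$ and $w$, such that

$$\|\Phi(u^0+v^0)\|\le R(t/2)^2. \tag{16}$$

Take $\varepsilon$ from Proposition 1 for these $\bar w$ and $R$. There are two cases.

If $\|\Phi(u^0)\|\le Rt^2$, then (4) gives $Aw=O(t)$. By (6), $u^0=t(\pi(w)+O(t))$.

If $\|\Phi(u^0)\|>Rt^2$, then (16) and $1-\sigma>1/4$ show that $\alpha_0=1$. By (6), (7), and (16), we have $u^1=\frac t2(\pi(w)+O(t))$ and $\|\Phi(u^1)\|\le R(t/2)^2$.

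Since $\pi(w)\to\bar w$ as $w\to\bar v$, there is $\eta(\bar v)\in(0,1)$, independent of $\sigma$ and $\theta$, such that the following holds for $0<t<\eta(\bar v)$ and $\|w-\bar v\|<\eta(\bar v)$. In the first case, $u^0$ satisfies (14) with $t_0=t$. In the second, $u^1$ satisfies (14) in place of $u^0$, with $t_0=t/2$. In either case, Proposition 1 gives all the assertions about $\{u^k\}$. Hence the open starlike set

$$U=\bigcup_{\bar v\in G\cap\mathscr S}\{\bar u+tw\mid0<t<\eta(\bar v),\ \|w-\bar v\|<\eta(\bar v)\}$$

has the required properties. □

The set $U$ is asymptotically dense, by the polynomial argument that follows Theorem 1 in [2]. To see this, let

$$d(w)=\det M(w),\qquad P(w)=d(w)w-(\operatorname{adj}M(w))Aw.$$

Both are polynomial in $w$, and $P(w)=d(w)\pi(w)$ when $d(w)\ne0$. For $s\ne0$, we have $M(sw)=(I-\Pi+s\Pi)M(w)$. Thus 2-regularity is unaffected by scaling the direction, and $\pi(sw)=s\pi(w)$. It follows that $G$ is invariant under nonzero scaling, and that

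$$G=\{w\mid d(w)\,d(P(w))\ne0\}.$$

The set $G$ is nonempty, because $\pi$ fixes the 2-regular null direction assumed in the theorem. The polynomial defining $G$ is therefore nonzero, and $G\cap\mathscr S$ is dense in $\mathscr S$. The nonexcluded directions of $U$ include $G\cap\mathscr S$, and they form an open subset of $\mathscr S$ because $U$ is open.
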